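\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ind}[1]{I\{#1\}}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\U}{\mathbb U}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{#1}}

\begin{document}

\title{Minimax rates for quantile regression with twice censored data under known and unknown design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax rate for estimating a conditional quantile at a point from twice censored data. The conditional distribution function of the lifetime is $\gamma$-H\"older in a $d$-dimensional covariate, those of the two censoring variables are $s$-H\"older with $0<s<2$, and boundedness and positivity conditions are imposed. If the design density is unknown and merely bounded above and below, the rate is exactly
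$$n^{-1/(2+d/\gamma)}\vee n^{-2/(2+d/\gamma+d/s)}.$$
If the design density is known and no left censoring occurs in an initial time interval, the rate is exactly
$$n^{-1/(2+d/\gamma)}\vee n^{-2/(1+d/\gamma+d/s)}.$$
For $\gamma\le d$ the initial interval can be dispensed with at the cost of a logarithmic factor. Knowledge of the design thus changes both the rate and the smoothness needed to do as well as with uncensored data. The optimal estimates use pairs of observations with nearby covariates. Estimates which only pool the responses in a window are suboptimal whenever $s<\gamma$.
\end{abstract}

AMS Subject Classification: 62G08, 62N02, 62C20

Keywords and Phrases: quantile regression, twice censored data, minimax rate, random design, $U$-statistics, moment matching

\section{Introduction}

If a conditional distribution depends on a $d$-dimensional covariate with smoothness $\gamma$, its quantiles can be estimated from complete data at the rate $n^{-\gamma/(2\gamma+d)}$ [see Stone (1980) and Chaudhuri (1991)]. For right censored data, local versions of the Kaplan--Meier and Nelson--Aalen estimators were developed by Beran (1981), Dabrowska (1987) and Li and Doss (1995). Localization works well there because the identity which determines the hazard is linear in the observable distribution. Groups with the same lifetime distribution can be pooled without bias, however much their censoring differs.

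Patilea and Rolin (2006) introduced a model in which a right censored lifetime is censored again from the left. Volgushev and Dette (2010) added covariates. They applied the product-limit formulas to locally averaged subdistribution functions and proved consistency and weak convergence of the resulting quantile estimates. Their limit theorems require two derivatives of the observable subdistribution functions with respect to the covariate, which restricts the censoring mechanism as well as the lifetime. They give no lower bounds. This leaves open how accurately a conditional quantile can be estimated in this model, and whether local averaging is the right method.

The present paper answers both questions for censoring distribution functions of H\"older smoothness $0<s<2$, under the boundedness and positivity conditions of Sections 2 and 3. There are two answers. With an unknown design density, the complete data rate is attainable if and only if $s\ge \gamma d/(2\gamma+d)$, and below this threshold the minimax rate is $n^{-2/(2+d/\gamma+d/s)}$. With a known design density, and no left censoring in an initial time interval, the threshold drops to $\gamma d/(3\gamma+d)$ and the rate below it is $n^{-2/(1+d/\gamma+d/s)}$. In both cases the bounds match up to constants. For example, if $d=1$, $\gamma=2$ and $s=2/7$, the optimal rate is $n^{-2/5}$ for known design and $n^{-1/3}$ for unknown design, while pooling in a window cannot do better than $n^{-2/11}$.

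The closest results concern other problems with a smooth target and rough nuisance functions. Robins et al.\ (2008) developed higher order corrections for such problems. They and Shen et al.\ (2020) used close pairs of covariates for variance estimation. For conditional treatment effects with nuisance smoothness $s$, Kennedy et al.\ (2024) found the low smoothness rate $n^{-2/(2+d/\gamma+d/(2s))}$. Hou and Li (2026) showed that a rough design can slow this rate, but their exponents for rough and uniform design agree when the nuisance smoothness orders are at most one. For twice censored data, $s$ takes the place of $2s$, and the design matters for arbitrarily small $s$.

Both differences come from continuous time. The bias caused by pooling is essentially the signed area enclosed by the fluctuations of the two censoring distribution functions. Fluctuations of size $\rho$ which run through circles at frequency $1/\rho$ enclose an area of order $\rho$ rather than $\rho^2$. This property of Stieltjes integrals is classical [see Dudley (1992) and Lyons (1998), and Ying (2023) for such integrals in doubly robust estimation]. With a known design, the direction of rotation can be learned from pairs which are close in the covariate \emph{and} in time. An unknown design density can conceal it. To prove this we match moments of a random design density; moment matching under rough design was used for variance estimation by Aronow and Lopatto (2026).

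Section 2 describes the model and the estimates, and Section 3 states the results. Proofs are given in Appendix A and three auxiliary lemmas in Appendix B.

\section{Model and estimates}

Let $(T_i,L_i,R_i,X_i)$, $i=1,\dots,n$, be independent copies of $(T,L,R,X)$. Here $X\in[-1,1]^d$, and the lifetime $T$ and the censoring variables $L,R$ are independent given $X$. Put $S=\min(T,R)$. We observe $X$ and $Z=(Y,\delta)$, where $Y=\max(S,L)$ and
$$\delta=0\ \text{ if } L<T\le R,\qquad \delta=1\ \text{ if } L<R<T,\qquad \delta=2\ \text{ if } S\le L .$$
The law of $Z$ given $X=x$ is denoted by $P_x$. For a fixed $\tau\in(0,1)$ the target is $q=F_T^{-1}(\tau|0)$.

Fix $t_1\in(0,1)$ and $M>1$. Let $\F$ be the set of triples $F=(F_T,F_L,F_R)$ of distribution functions of laws on $[0,1]$ with the following properties.
\begin{itemize}
\item[(A1)] All three are $M$-Lipschitz on $[0,1]$, $F_T(0)=F_R(0)=0$ and $F_L(0)\ge 1/M$.
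\item[(A2)] The density $f_T$ is at least $1/M$ a.e.\ on $[0,t_1]$, and $F_S(t_1)\le 1-1/M$, where $F_S=1-(1-F_T)(1-F_R)$.
\end{itemize}
The condition on $F_L(0)$ ensures that short lifetimes can be observed. For a triple in $\F$ we write
$$A=F_L,\qquad B=F_S,\qquad H=AB,\qquad g=A-H,\qquad \Lambda=-\log(1-F_T).$$
Then $H$ is the distribution function of $Y$, and the subdistribution functions $H_k(t)=P(Y\le t,\delta=k)$ satisfy
\begin{equation}\label{model}
dH_0=A(1-F_R)\,dF_T=g\,d\Lambda,\qquad dH_1=A(1-F_T)\,dF_R,\qquad dH_2=B\,dA .
\end{equation}
Let $p_k=H_k'$. With constants $c,C>0$ we have on $[0,1]$
\begin{equation}\label{basic}
cv\le H(v)\le B(v)\le Cv,\qquad p_0(v),\,p_1(v)\le C,\qquad p_2(v)\le Cv,
\end{equation}
and $g\ge M^{-2}$ on $[0,t_1]$.

The estimates use sample splitting. Since halving $n$ affects only constants, we describe them for two independent samples of size $n$. They depend on the smoothness orders $\gamma$ and $s$ introduced in Section 3. Throughout, $\|\cdot\|$ is the maximum norm on $\mathbb R^d$.

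\subsection{A pilot estimate}

Put $\eta=n^{-s/(2s+d)}$. From the first sample compute the local linear estimates $H_{k,n}(t|x)$ of $H_k(t|x)$, with the rectangular kernel and bandwidth $\eta^{1/s}$. They are set to zero if the design matrix is singular. The set $\F$ is compact in the supremum norm. Let $\tilde F_x$ be the first minimizer, in a fixed finite $n^{-1}$-net of $\F$, of
\begin{equation}\label{pilot}
\max_{t\in\{0,1/n,\dots,1\}}\Big\{\sum_{k=0}^1|H_{k,n}(t|x)-H_k^F(t)|+\frac{|H_{2,n}(t|x)-H_2^F(t)|}{t+\eta}\Big\},
\end{equation}
where $H_k^F$ is obtained from $F$ by (\ref{model}). Quantities derived from a pilot triple carry a tilde.

\subsection{A hazard estimate based on two observations}

Fix $\tilde F\in\F$ and put $\kappa=\tilde A/\tilde g$ on $[0,t_1]$. For $z=(y,\delta)$ with $y>0$, and with $\mathbf 1_y$ the unit mass at $y$, define
\begin{align*}
\xi_z(v)&=\frac{\Ind{y\le v}}{\tilde H(v)}, &
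\mu_z(dv)&=\frac{\Ind{\delta=2}\mathbf 1_y(dv)}{\tilde H(v)}-\xi_z(v)\,d\log\tilde A(v),\\
\nu_z(du)&=\frac{\Ind{\delta=0}\mathbf 1_y(du)}{\tilde g(u)}, &
w_z(u)&=\kappa(u)\{1-m_z(u)\}-\frac{\Ind{y\le u}}{\tilde g(u)},
\end{align*}
where $m_z(u)=\mu_z((u,1])$, $0<v\le1$ and $0\le u\le t_1$. For $t\le t_1$ let
\begin{equation}\label{V}
V_t(z,z')=\int_{(0,t]}(2-w_{z'})\,d\nu_z-\int_0^t\kappa(u)\Big\{\int_{(u,1]}(\xi_{z'}-1)\,d\mu_z\Big\}\,d\tilde\Lambda(u).
\end{equation}
Here $w_{z'}$ estimates $g/\tilde g$, so the first term estimates $\int_0^t dH_0/g=\Lambda(t)$. The second term removes the area mentioned in the introduction. We write $V_{t,x}$ when $\tilde F=\tilde F_x$.

Any estimate $\hat\Lambda$ of $\Lambda(\cdot|0)$ is turned into a quantile estimate by the inversion device of Dette and Volgushev (2008),
\begin{equation}\label{inv}
\hat q=\int_0^{t_1}\Ind{\hat\Lambda(t)\le-\log(1-\tau)}\,dt .
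\end{equation}

\subsection{The estimate for unknown design}\label{unk}

Divide $[-h,h]^d$ into cubes $Q$ of side $\eps$. Call a cube \emph{active} if it contains at least two covariates of the second sample. For an active cube let $\bar X_Q$ be the mean of these covariates. Let $\bar V_Q(t)$ be the mean of
$$V_{t,(X_i+X_j)/2}(Z_i,Z_j)$$
over all ordered pairs $i\ne j$ with $X_i,X_j\in Q$. Fit a polynomial of degree $\lceil\gamma\rceil-1$ to the points $(\bar X_Q,\bar V_Q(t))$ by ordinary least squares. The estimate $\hat\Lambda(t)$ is its value at $0$, or zero if the fit is not unique.

\subsection{The estimate for known design}\label{kn}

Let $K$ be a bounded kernel on $[-1,1]^d$ with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil-1$, and put $K_h=h^{-d}K(\cdot/h)$. Let $D_\eps$ be the uniform density on $[-\eps,\eps]^d$ and $D_0$ the Dirac mass. For a family $\Psi_x$ of functions of $p$ observations, $\U[\Psi;\eps_1,\dots,\eps_p]$ denotes the mean of
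\begin{equation}\label{U}
\int K_h(x)\Psi_x(Z_{i_1},\dots,Z_{i_p})\prod_{j=1}^p\frac{D_{\eps_j}(X_{i_j}-x)}{f_X(X_{i_j})}\,dx
\end{equation}
over all ordered tuples of distinct indices of the second sample. At most one $\eps_j$ will be zero.

We split $V$ according to the time lag of the two observations. Choose a smooth even $\chi\ge0$, supported in $\{1/2\le|v|\le2\}$, with $\sum_{j\in\mathbb Z}\chi(2^{-j}v)=1$ for $v\neq0$. Given $r\in(0,1)$, put for $0\le j\le\lceil\log_2(1/r)\rceil$
$$V^j_{t,x}(z,z')=V_{t,x}(z,z')\,\chi\Big(\frac{y-y'}{2^jr}\Big)\Ind{y\wedge y'\ge n^{-2}},\qquad \eps_j=\big(2^{3j/8}r\big)^{1/s},$$
and define
\begin{equation}\label{known}
\hat\Lambda^\circ(t)=\sum_j\Big(\U[V_t^j;0,\eps_j]+\U[V_t^j;\eps_j,0]-\U[V_t^j;\eps_j,\eps_j]\Big).
\end{equation}
Thus the covariates of a pair have to be very close only if its times are very close. The combination of three terms is familiar from quadratic functionals [see Laurent (1996)].

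For large $\gamma$ we need one further correction. Given a probability law $P$ of $Z$, let $\xi,\mu,m,w,\nu$ be the $P$-means of $\xi_Z,\mu_Z,m_Z,w_Z,\nu_Z$, and set
\begin{gather}
e^*(u)=\int_{(u,1]}(\xi-1)\,d\mu,\qquad \varrho(u)=\int_{(u,1]}(\xi-1)^2d\mu-\tfrac12(m-e^*)^2(u),\label{estar}\\
\Theta_t(P)=\int_0^t\kappa e^*\,(d\nu-d\tilde\Lambda)-\int_0^t\big\{(w-1+\kappa e^*)^2+\kappa\varrho\big\}\,d\nu .\label{Theta}
\end{gather}
This is a polynomial of degree five in $P$. Expanding it and using a different observation for each factor gives a function $\Theta_{t,x}$ of five observations with mean $\Theta_t(P)$, where $\tilde F=\tilde F_x$. The corrected estimate is
\begin{equation}\label{corr}
\hat\Lambda^\circ(t)-\U[\Theta_t;n^{-1/d},\dots,n^{-1/d}].
\end{equation}

\section{Main results}

Let $\mathcal H^\gamma(M)$ consist of the functions on $[-1,1]^d$ whose partial derivatives of orders up to $\lceil\gamma\rceil-1$ are bounded by $M$, those of the highest order being H\"older continuous with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $M$. Fix
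$$d\ge1,\qquad \gamma>0,\qquad 0<s<2 .$$
The class $\PP$ consists of all models whose conditional triples lie in $\F$ for every $x$, with $F_T(t_1|0)\ge\tau$, and which satisfy the next two conditions.
\begin{itemize}
\item[(A3)] For every $t$ we have $F_T(t|\cdot)\in\mathcal H^\gamma(M)$ and $F_L(t|\cdot),F_R(t|\cdot)\in\mathcal H^s(M)$.
\item[(A4)] $X$ has a density with $1/M\le f_X\le M$ on $[-1,1]^d$.
\end{itemize}
As in Volgushev and Dette (2010), smoothness in the covariate is imposed on distribution functions, uniformly in time. We assume no continuity of any density. The integral $\int_{(0,1]}dF_L/(F_L^2F_S)$, which has to be finite in their limit theorems, may diverge in $\PP$. The following condition is used only where it is mentioned.
\begin{itemize}
\item[(A5)] For a given $t_0\in(0,t_1)$ we have $F_L(t_0|x)=F_L(0|x)$ for all $x$.
\end{itemize}
When it is imposed, it is added to the definitions of both $\PP$ and $\F$. The constants $c,C$ depend only on $d,\gamma,s,\tau,t_1,M$ and, under (A5), on $t_0$. The lower bounds require $M\ge M_0(d,\gamma,s,\tau,t_1)$, which we assume from now on.

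The first lemma contains the properties of (\ref{V}) on which both estimates rest. We write $\Psi(P,P')=\iint\Psi\,dP\,dP'$, also for signed measures, and measure the error of a pilot triple at $x$ by
$$\omega=\sup_{[0,1]}|A(\cdot|x)-\tilde A|+\sup_{[0,1]}|B(\cdot|x)-\tilde B|+\sup_{[0,t_1]}|\Lambda(\cdot|x)-\tilde\Lambda| .$$

\begin{lemma}\label{key}
Consider a model in $\PP$ with $s\le\gamma$, and any $\tilde F\in\F$. For $t\le t_1$ and $\|x\|,\|u\|\le1/2$,
\begin{enumerate}
\item $\iint V_t^2\,dP_{x+u}\,dP_{x-u}\le C$;
\item $|V_t(P_{x+u},P_{x-u})+V_t(P_{x-u},P_{x+u})-2V_t(P_x,P_x)|\le C\|u\|^s$;
\item $|V_t(P_x,P_x)-\Lambda(t|x)|\le C\omega^2\log(2+1/\omega)$.
\end{enumerate}
\end{lemma}

\subsection{The minimax rate for unknown design}

Define
$$s^*=\frac{\gamma d}{2\gamma+d},\qquad r_n=n^{-1/(2+d/\gamma)}\vee n^{-2/(2+d/\gamma+d/s)} .$$
The second term is the larger one exactly when $s<s^*$.

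\begin{theorem}\label{T1}
For all sufficiently large $n$,
$$c\,r_n\le\inf_{\hat q}\sup_{\PP}\E|\hat q-q|\le C\,r_n .$$
The upper bound is attained by the estimate of Section \ref{unk} with $s$ replaced by $s\wedge s^*$, $h=r_n^{1/\gamma}$ and $\eps\asymp r_n^{1/(s\wedge s^*)}$. Both bounds also hold under (A5).
\end{theorem}

\subsection{The minimax rate for known design}

For a density $f$ satisfying (A4) let $\PP_f$ be the set of models in $\PP$ with $f_X=f$. Estimates may now depend on $f$. Define
$$s^\circ=\frac{\gamma d}{3\gamma+d},\qquad r_n^\circ=n^{-1/(2+d/\gamma)}\vee n^{-2/(1+d/\gamma+d/s)} .$$
The second term is the larger one exactly when $s<s^\circ$.

\begin{theorem}\label{T2}
The following holds for all sufficiently large $n$ and every $f$ satisfying (A4).
\begin{enumerate}
\item Under (A5), $\quad c\,r_n^\circ\le\inf_{\hat q}\sup_{\PP_f}\E|\hat q-q|\le C\,r_n^\circ$.
\item Without (A5), if $\gamma\le d$, $\quad c\,r_n^\circ\le\inf_{\hat q}\sup_{\PP_f}\E|\hat q-q|\le C\,r_n^\circ(\log n)^C$.
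\end{enumerate}
The upper bounds are attained by inverting (\ref{corr}) and (\ref{known}), respectively, with $s$ replaced by $s\wedge s^\circ$, $r=r_n^\circ$ and $h=r^{1/\gamma}$.
\end{theorem}

For every $s<s^*$ the ratio $r_n^\circ/r_n$ is a negative power of $n$. In particular, under (A5) and for $s^\circ\le s<s^*$, the complete data rate is attainable for each given design density, but not when this density is unknown.

\subsection{Two limitations caused by twice censoring}

Call an estimate \emph{pooled} if, for a deterministic $h\in(0,1]$, it is a function of the list $(Z_i:\|X_i\|\le h)$ alone. The estimates of Volgushev and Dette (2010) with Nadaraya--Watson weights and the rectangular kernel are of this form, provided they are inverted over a fixed interval.

\begin{theorem}\label{T3}
Consider only models in which $X$ is uniform and $T$ is independent of $X$.
\begin{enumerate}
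\item The maximal risk $\E|\hat q-q|$ of any pooled estimate over such models in $\PP$ is at least $c\,n^{-s/(2s+d)}$.
\item If the conditions on $F_L$ and $F_R$ are deleted from (A3), the minimax risk is at least $c$ for every $n$.
\end{enumerate}
\end{theorem}

For $s<\gamma$ the bound in the first part exceeds $r_n$ by a power of $n$.

\begin{remark}{\rm
H\"older classes are nested, and $s^*<\min(\gamma,d/2)$. Hence, if $\gamma\le2$ or $d\le4$, Theorems \ref{T1} and \ref{T2} extend to all $s>0$. We do not treat $s\ge2$ when the relevant threshold is at least two, nor the exact rate for known design when $\gamma>d$ and (A5) is dropped. The estimates require knowledge of the class, and no claim is made about their computational cost or finite sample performance.}
\end{remark}

\appendix
\section{Appendix: Proofs}

We repeatedly use integration by parts in the following form: $|\int\Phi_1\,d\Phi_2|$ is bounded by a constant times $\|\Phi_2\|_\infty$ times the sum of $\|\Phi_1\|_\infty$ and the total variation of $\Phi_1$.

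\pf{Proof of Lemma \ref{key}.}
\emph{Part 1.} Let $W(v)=\int_0^{v\wedge t}\kappa\,d\tilde\Lambda$. This function is Lipschitz and vanishes at zero. By Fubini's theorem,
\begin{align}
V_t(z,z')={}&\frac{\Ind{\delta=0,y\le t}}{\tilde g(y)}\Big[2-\kappa(y)+\frac{\Ind{y'\le y}}{\tilde g(y)}\label{expl}\\
&\hspace{3cm}+\kappa(y)\Big\{\frac{\Ind{\delta'=2,y<y'}}{\tilde H(y')}-\int_{y\vee y'}^1\frac{d\log\tilde A}{\tilde H}\Big\}\Big]\nonumber\\
&-\Ind{\delta=2}\frac{W(y)}{\tilde H(y)}\Big\{\frac{\Ind{y'\le y}}{\tilde H(y)}-1\Big\}
+\int_{y\vee y'}^1\frac{W\,d\log\tilde A}{\tilde H^2}-\int_y^1\frac{W\,d\log\tilde A}{\tilde H}.\nonumber
\end{align}
Hence (\ref{basic}) gives
\begin{equation}\label{env}
|V_t(z,z')|\le C\Big(1+\log\frac1{y'}+\frac{\Ind{\delta'=2,y\le y'}}{y'}+\frac{\Ind{\delta=2,y'\le y}}{y}\Big).
\end{equation}
The right-hand side has a bounded second moment, because $p_2(v)\le Cv$ and $H(v)\le Cv$.

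\emph{Part 2.} For a triple in $\F$ put $a=A/\tilde A$, $b=B/\tilde B$ and $G=g/\tilde g$. By (\ref{model}) the means of the quantities in Section 2.2 are
\begin{equation}\label{means}
\xi=ab,\qquad d\mu=b\,da,\qquad d\nu=G\,d\Lambda,\qquad w=\kappa(1-m)-AB/\tilde g .
\end{equation}
Use the subscripts $1$ and $2$ for the covariate values $x+u$ and $x-u$. Then $V_t(P_{x+u},P_{x-u})$ is a finite sum of multilinear forms in some of the functions $A_1,B_1,\Lambda_1,A_2,B_2$. These are uniformly Lipschitz in time (on $[0,t_1]$ in the case of $\Lambda_1$) and uniformly $s$-H\"older in $u$. It therefore suffices to verify condition (\ref{tame}) of Lemma \ref{multi} for arbitrary Lipschitz arguments with $B_1(0)=B_2(0)=0$.

In the notation of that lemma, $|a|_0\le C|A|_0$, $|a|_1\le C|A|_1$ and
$$|b(v)|\le C\min\{|B|_1,\,|B|_0/v\},\qquad |b'(v)|\le C|B|_1/v .$$
The inner integrals which occur are $\int_v^1b_i\,da_i$ and $\int_v^1a_2b_2b_1\,da_1$. Each is bounded by $C\{1+\log(1/v)\}$ times the product of the norms of its arguments, where any one of them may be measured by $|\cdot|_0$ and the others are measured by $|\cdot|_1$. If the chosen argument is the integrator, this follows by integration by parts. The logarithm is removed by the outer integration, whose integrator has a bounded density. Moreover, the inner integrals are Lipschitz in $v$, with $|\cdot|_1$-norm at most $C$ times the product of the $|\cdot|_1$-norms of their arguments. This covers the case where $|\cdot|_0$ is put on an argument of the outer integral, after an integration by parts if that argument is $\Lambda_1$. Thus (\ref{tame}) holds.

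\emph{Part 3.} Put $e(u)=\int_u^1(b-1)\,da$. Since $a(1)=1$, (\ref{means}) gives $m=1-a+e$ and $w=G-\kappa e$. With $e^*$ from (\ref{estar}),
$$V_t(P_x,P_x)=\int_0^t(2-G+\kappa e)G\,d\Lambda-\int_0^t\kappa e^*d\tilde\Lambda .$$
Therefore
\begin{equation}\label{rem}
V_t(P_x,P_x)-\Lambda(t|x)=-\int_0^t(G-1)^2d\Lambda+\int_0^t\kappa e^*(d\nu-d\tilde\Lambda)-\int_0^t\kappa(e^*-e)\,d\nu .
\end{equation}
The identity $(ab-1)b-(b-1)=(ab-1)^2/a+1-1/a$ yields
\begin{equation}\label{diff}
(e^*-e)(u)=1-a(u)+\log a(u)+\int_u^1(\xi-1)^2\,\frac{da}a .
\end{equation}
We have $|a-1|+|G-1|\le C\omega$ and $|\xi(v)-1|\le C\min(1,\omega/v)$. So the first term in (\ref{rem}) is $O(\omega^2)$. In the second, $\kappa e^*$ has supremum and variation $O(\omega\log(2+1/\omega))$, whereas $\nu([0,u])-\tilde\Lambda(u)=O(\omega)$, and we integrate by parts. By (\ref{diff}) and Fubini's theorem the third is at most $C\omega^2+C\int_0^1v\min(1,\omega/v)^2dv$. \hfill$\Box$

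\bigskip
Two observations are common to all upper bounds. First, let $\mathcal R_t(x)=V_{t,x}(P_x,P_x)-\Lambda(t|x)$, a function of the first sample. Lemmas \ref{key} and \ref{pil} give
\begin{equation}\label{R}
\sup_{t\le t_1,\ \|x\|\le1/4}\{\E\,\mathcal R_t(x)^2\}^{1/2}\le C\eta^2\log^5n,\qquad \eta^2=n^{-2/(2+d/s)} .
\end{equation}
Second, $\Lambda(\cdot|0)$ has slope at least $1/M$ on $[0,t_1]$. The indicator in (\ref{inv}) can therefore differ from $\Ind{t\le q}$ only if $|\hat\Lambda(t)-\Lambda(t|0)|\ge|t-q|/M$. Suppose that $\E[\{\hat\Lambda(t)-\Lambda(t|0)\}^2I_{\mathcal E}]\le\Sigma^2$ for an event $\mathcal E$ and all $t\le t_1$. Markov's inequality then gives
\begin{equation}\label{quant}
\E|\hat q-q|\le P(\mathcal E^c)+\int\min\{1,M^2\Sigma^2/(t-q)^2\}\,dt\le P(\mathcal E^c)+4M\Sigma .
\end{equation}

\pf{Proof of the upper bound in Theorem \ref{T1}.}
By the inclusion of H\"older classes we may assume $s\le s^*<\gamma$. Then $\eps/h\to0$, $n\eps^d\le C$ and $N:=n^2h^d\eps^d\asymp r_n^{-2}$. There are $(2h/\eps)^d$ cubes, and each is active with probability of exact order $(n\eps^d)^2$. The indicators of activity are pairwise nonpositively correlated, because multinomial counts are negatively associated [Joag-Dev and Proschan (1983)]. Any linear combination of them with bounded coefficients thus has variance $O(N)$, as is seen by separating positive and negative coefficients.

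Let $\mathbf v$ be the vector of monomials of degree less than $\gamma$, and let $x_Q$ be the centre of $Q$. By comparison with a Riemann sum, the expectation of $\sum_{Q\text{ active}}\mathbf v(x_Q/h)\mathbf v(x_Q/h)^\top$ has smallest eigenvalue at least $cN$. Replacing $x_Q$ by $\bar X_Q$ changes each summand by $O(\eps/h)$. Chebyshev's inequality now provides an event $\mathcal E$, determined by the covariates of the second sample, with $P(\mathcal E^c)\le C/N$. On $\mathcal E$ at most $CN$ cubes are active and the least squares matrix has smallest eigenvalue at least $cN$. Consequently, on $\mathcal E$,
$$\hat\Lambda(t)=\sum_{Q\text{ active}}W_Q\bar V_Q(t),\qquad \sum|W_Q|\le C,\qquad\sum W_Q^2\le C/N,$$
with weights that reproduce polynomials of degree less than $\gamma$ at the origin.

Condition on the first sample and on all covariates. The $\bar V_Q(t)$ are independent, with bounded variances by Lemma \ref{key}(1). So the variance of $\hat\Lambda(t)$ is at most $C/N$. By Lemma \ref{key}(2), the mean of $\bar V_Q(t)$ equals, up to $O(\eps^s)$, the average of $\Lambda(t|\cdot)+\mathcal R_t$ over the midpoints of the pairs in $Q$. These midpoints have mean $\bar X_Q$. Since $s<2$, the average of $\Lambda(t|\cdot)$ over them is $\Lambda(t|\bar X_Q)+O(\eps^s)$. The conditional bias of $\hat\Lambda(t)$ is therefore $O(h^\gamma+\eps^s)$ plus a weighted sum of values of $\mathcal R_t$.

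The weights and midpoints are independent of the first sample. By Minkowski's inequality and (\ref{R}) this sum has $L^2$-norm $O(\eta^2\log^5n)=o(r_n)$ on $\mathcal E$. Now apply (\ref{quant}) with $\Sigma=Cr_n$. \hfill$\Box$

\pf{Proof of the upper bounds in Theorem \ref{T2}.}
We may assume $s\le s^\circ$. Then
\begin{equation}\label{tun}
d/s>3,\qquad (nh^d)^{-1}\le r^2,\qquad r^{1-d/s}/(n^2h^d)=r^2 .
\end{equation}
In Steps 1 and 2 we condition on the first sample. There $\mathcal L$ denotes a constant under (A5) and a constant times a power of $\log n$ otherwise. Under (A5), observations with $\delta=2$ satisfy $y>t_0$ and $\tilde A$ is constant on $[0,t_0]$, so $V_{t,x}$ and $\Theta_{t,x}$ are bounded.

\emph{Step 1: bounds for the pieces $V^j$.} By (\ref{env}) and (\ref{basic}), the part of $\iint|V_{t,x}|\,dP_x\,dP_x$ with $|y-y'|\le r$ is $O(r)$. The part with $y\wedge y'<n^{-2}$ is $O(1/n)$ by the Cauchy--Schwarz inequality. Together with the same calculation for the square of (\ref{env}), this gives for all $x_1,x_2$
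\begin{equation}\label{pieces}
\Big|V_{t,x}(P_x,P_x)-\sum_jV^j_{t,x}(P_x,P_x)\Big|\le Cr,\qquad \iint(V^j_{t,x})^2dP_{x_1}dP_{x_2}\le \mathcal L\,2^jr .
\end{equation}
Put $P_x^\eps=\int D_\eps(u)P_{x+u}\,du$ and $E=P_x-P_x^\eps$. We claim that
\begin{equation}\label{EE}
|V^j_{t,x}(E,E)|\le \mathcal L\,\eps^{2s}/(2^jr).
\end{equation}
By (\ref{Hk}) and the symmetry of $D_\eps$, the subdistribution functions of $E$ satisfy $|E_0|,|E_1|\le C\eps^s$ and $|E_2(y)|\le C\eps^sy$. Fix $\delta,\delta'$ and one of the regions $y<y'$ and $y>y'$. There (\ref{expl}) is a sum of a bounded number of products $u_1(y)u_2(y')$. On $[n^{-2},1]$ each factor has supremum and variation at most $\mathcal L$, with the exception of $1/\tilde H$ and $W/\tilde H^2$. These two occur only with the label $2$, are $O(1/y)$, and have derivatives $O(1/y^2)$; under (A5) they are needed only for $y>t_0$. In all cases integration by parts shows that
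$$\Phi_1(y)=\int_0^y u_1(v)\Ind{v\ge n^{-2}}\,dE_\delta(v),\qquad \Phi_2(y')=\int_0^{y'}u_2(v)\Ind{v\ge n^{-2}}\,dE_{\delta'}(v)$$
are bounded by $\mathcal L\eps^s$. The product contributes $\iint\bar\chi(y-y')\,d\Phi_1(y)\,d\Phi_2(y')$, where $\bar\chi$ is $\chi(\cdot/(2^jr))$ multiplied by the indicator of a half-line. As $\chi$ vanishes near zero, $\bar\chi$ is smooth. Integration by parts in both variables bounds the contribution by $C\|\Phi_1\|_\infty\|\Phi_2\|_\infty\int(|\bar\chi'|+|\bar\chi''|)$. The last integral is $O(1/(2^jr))$, which proves (\ref{EE}).

\emph{Step 2: mean and variance.} By bilinearity, the $j$th summand of (\ref{known}) has mean
$$\int K_h(x)\big\{V^j_{t,x}(P_x,P_x)-V^j_{t,x}(P_x-P_x^{\eps_j},P_x-P_x^{\eps_j})\big\}\,dx .$$
By (\ref{EE}) the second term in braces is at most $\mathcal L r2^{-j/4}$ in modulus. Using (\ref{pieces}) and $h^\gamma=r$, we find that $\hat\Lambda^\circ(t)$ has mean
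\begin{equation}\label{mean}
\Lambda(t|0)+\int K_h(x)\mathcal R_t(x)\,dx+O(\mathcal Lr).
\end{equation}
By Lemma \ref{var}, (\ref{pieces}) and (\ref{tun}), the variance of the $j$th summand is at most
$$\mathcal L\,2^jr\Big(\frac1{nh^d}+\frac1{n^2h^d\eps_j^d}\Big)\le \mathcal Lr^2\big(2^jr+2^{-j/8}\big).$$
The standard deviations sum to $O(\mathcal Lr)$. If $\gamma\le d$, then $\eta^2\le r$, and part 2 follows from (\ref{R}) and (\ref{quant}).

\emph{Step 3: the correction under (A5).} By Lemma \ref{var} the statistic subtracted in (\ref{corr}) has conditional variance $O(1/(nh^d))=O(r^2)$. Its conditional mean is $\int K_h(x)\Theta_t(P_x^\ell)\,dx$, where $\ell=n^{-1/d}$ and the pilot at $x$ is used. We show that
\begin{equation}\label{cubic}
|\mathcal R_t(x)-\Theta_t(P_x)|\le C\omega^3,\qquad |\Theta_t(P_x)-\Theta_t(P_x^\ell)|\le C(\omega+\ell^s)\ell^s .
\end{equation}
The measures $da$ and $\mu$ now live on $[t_0,1]$, where $|\xi-1|\le C\omega$. By (\ref{diff}), $e^*-e=O(\omega^2)$. Hence $G-1=w-1+\kappa e^*+O(\omega^2)$ and $1-a=m-e^*+O(\omega^2)$. Inserting the latter and $da/a=d\mu/\xi$ in (\ref{diff}) gives $e^*-e=\varrho+O(\omega^3)$. Comparing (\ref{rem}) with (\ref{Theta}) proves the first inequality.

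For the second put $\Gamma(v)=\int_0^{v\wedge t}\kappa\,(d\nu-d\tilde\Lambda)$. Fubini's theorem gives
\begin{align*}
\Theta_t={}&\int\Gamma(\xi-1)\,d\mu-\int(\Gamma+W)(\xi-1)^2d\mu\\
&-\int_0^t\Big\{(w-1+\kappa e^*)^2-\frac\kappa2(m-e^*)^2\Big\}d\nu .
\end{align*}
Under $P_x$ the functions $\Gamma$, $m$, $e^*$, $w-1$ and $\xi-1$ (the last on $[t_0,1]$) are $O(\omega)$. Under both laws they have bounded Lipschitz constants. By (\ref{Hk}) and integration by parts, these functions and $\nu([0,\cdot])$ change by $O(\ell^s)$ when $P_x$ is replaced by $P_x^\ell$. Every integrand above contains two small factors. It therefore changes by $O((\omega+\ell^s)\ell^s)$, and its supremum and variation are $O(\omega+\ell^s)$. The change of the integrators is handled by integration by parts, and (\ref{cubic}) follows.

By Lemma \ref{pil} and $\ell^s\le\eta$, the bounds in (\ref{cubic}) have $L^2$-norm at most $C(\eta^3+\eta n^{-s/d})\log^6n$. With $\theta=d/s>3$ we have
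$$\min\Big\{\frac3{2+\theta},\ \frac1{2+\theta}+\frac1\theta\Big\}\ge\frac2{1+\theta}>\frac2{1+d/\gamma+\theta},$$
so this norm is $o(r)$. Part 1 now follows from (\ref{mean}) and (\ref{quant}). \hfill$\Box$

\pf{Proof of the lower bounds in Theorems \ref{T1} and \ref{T2}.}
We use Le Cam's argument. If $q$ takes the values $q_+$ and $q_-$ under two priors on the class, and the two mixture laws of the sample have total variation distance at most $1/2$, then the minimax risk is at least $|q_+-q_-|/4$.

As a reference triple take $F_T^*$ with a smooth positive density on $[0,1]$ and $F_T^*(t_1)>\tau$, and $F_R^*(t)=t$. Let $A^*$ equal $1/2$ on $[0,t_1]$ and increase linearly to $1$ on $[t_1,1]$. Stars mark the derived quantities, and $q^*$ is the $\tau$-quantile of $F_T^*$. Let $\Omega:\mathbb R^d\to[0,1]$ be smooth and supported in $(-1,1)^d$, with $\Omega(0)=1$. All models below satisfy (A5).

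\emph{Step 1: the complete data rate.} Keep $A^*$ and $F_R^*$, and let
$$f_T(t|x)=f_T^*(t)\big[1\pm\rho\,\Omega(x/h)(\Ind{t\le q^*}-\tau)\big],\qquad h=\rho^{1/\gamma}.$$
The quantiles differ by at least $c\rho$. For any fixed design satisfying (A4), the squared Hellinger distance is at most $Cn\rho^2h^d$, even for uncensored data. This gives the lower bound $cn^{-1/(2+d/\gamma)}$. It remains to treat $s<s^*$ in Theorem \ref{T1} and $s<s^\circ$ in Theorem \ref{T2}.

\emph{Step 2: trading area against the lifetime distribution.} Let $\psi\not\equiv0$ be smooth and supported in the interior of a compact interval $I\subset(t_1,1)$. Put $J(t)=\int_t^1\psi^2/H^*$, and for small $|\zeta|$ define
$$A_\zeta=A^*\exp(-\zeta J),\qquad B_\zeta=B^*\exp(\zeta J),\qquad \lambda_\zeta=p_0^*/(A_\zeta-H^*).$$
Direct differentiation gives
\begin{equation}\label{zeta}
B_\zeta A_\zeta'=p_2^*+\zeta\psi^2,\qquad A_\zeta B_\zeta'=p_0^*+p_1^*-\zeta\psi^2,\qquad \lambda_\zeta A_\zeta(1-B_\zeta)=p_0^* .
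\end{equation}
Let $T$ have hazard rate $\lambda_\zeta$. On $[0,t_1]$ the function $J$ is a positive constant, so $\partial\lambda_\zeta/\partial\zeta\ge c$ there. The quantiles belonging to $\zeta$ and $-\zeta$ therefore differ by at least $c|\zeta|$.

For smooth $\alpha,\beta$ supported in $I$, set $F_L=A_\zeta+\alpha$, $F_S=B_\zeta+\beta$ and $1-F_R=(1-F_S)/(1-F_T)$. The density $p(y,k)=p_k(y)$ of $Z$ is then determined by
\begin{equation}\label{dens}
\begin{gathered}
p_2=(B_\zeta+\beta)(A_\zeta'+\alpha'),\qquad p_0+p_1=(A_\zeta+\alpha)(B_\zeta'+\beta'),\\
p_0=\lambda_\zeta(A_\zeta+\alpha)(1-B_\zeta-\beta).
\end{gathered}
\end{equation}
Outside $I$ we have $p=p^*$. On $I$ all $p_k^*$ are bounded below. Hence $p^*/2\le p\le2p^*$ provided $\zeta,\alpha,\beta,\alpha',\beta'$ are uniformly small. In that case $F_L$ is nondecreasing, and so is $F_R$, because $F_R'=p_1/\{F_L(1-F_T)\}$. To the right of $I$ the functions $1-F_T$ and $1-F_R$ are constant multiples of $1-F_T^*$ and $1-F_R^*$. So the triple belongs to $\F$ for large $M$.

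Now let $\alpha,\beta$ be random, with
\begin{equation}\label{match}
\E\alpha=\E\beta=\E\alpha\beta=0,\qquad \E\beta\alpha'=-\zeta\psi^2 .
\end{equation}
Differentiation gives $\E\alpha'=\E\beta'=0$ and $\E\alpha\beta'=\zeta\psi^2$. By (\ref{zeta}) and (\ref{dens}) we obtain $\E p=p^*$, whatever the value of $\zeta$.

\emph{Step 3: the priors.} For small $\rho$ put $h=\rho^{1/\gamma}$ and $\eps=\rho^{1/s}\le h$. Choose a smooth $\phi$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\phi^2(\cdot-j)=1$. For $l\in\mathbb Z^d$ let $\phi_l(x)=\prod_{i=1}^d\phi(x_i/\eps-l_i)$, which vanishes outside $Q_l=\eps(l+[-1,1)^d)$. Let the phases $\vartheta_{lj}$ be independent and uniform on $[0,2\pi]$. Given signs $\sigma_l$ and a constant $m_0\in(0,1]$, to be specified, define under the two hypotheses
\begin{align*}
\alpha(t|x)&=\rho\,\psi(t)\Omega(x/h)\sum_{l,j}\phi_l(x)\phi(t/\rho-j)\cos(t/\rho+\vartheta_{lj}),\\
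\beta(t|x)&=\pm\rho\,\psi(t)\Omega(x/h)\sum_{l,j}\sigma_l\phi_l(x)\phi(t/\rho-j)\sin(t/\rho+\vartheta_{lj}),\\
\zeta(x)&=\pm\tfrac12m_0\rho\,\Omega^2(x/h).
\end{align*}
At each point only boundedly many terms are nonzero. The time derivatives of $\alpha$ and $\beta$ are at most $C\|\psi\|_\infty+O(\rho)$, and we fix $\psi$ so small that Step 2 applies. Since $\rho=h^\gamma=\eps^s$, the function $\zeta$ has bounded $\gamma$-H\"older norm, and $\alpha(t|\cdot),\beta(t|\cdot)$ have bounded $s$-H\"older norms. As $F_T$ depends on $x$ only through $\zeta(x)$, and smoothly, (A3) holds for large $M$. Also $|q_+-q_-|\ge cm_0\rho$. Averaging over the phases alone gives
\begin{equation}\label{phase}
\begin{gathered}
\E_\vartheta\alpha=\E_\vartheta\beta=\E_\vartheta\alpha\beta=0,\\
\E_\vartheta\beta\alpha'=\mp\tfrac12\rho\,\psi^2\,\Omega^2(x/h)\sum_l\sigma_l\phi_l^2(x).
\end{gathered}
\end{equation}

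\emph{Step 4: known design.} Take $f_X=f$, $\sigma_l=1$ and $m_0=1$. By (\ref{phase}), condition (\ref{match}) holds at every $x$. Say that two observations \emph{collide} if both covariates lie in $[-h,h]^d$, $\|x_i-x_j\|\le2\eps$ and $|y_i-y_j|\le2\rho$. Formula (\ref{dens}) is local in time. In a sample without collisions, the factors $p(z_i|x_i)$ therefore depend on disjoint sets of phases, and both mixture densities equal $\prod_if(x_i)p^*(z_i)$. The total variation distance is at most the probability of a collision, which is bounded by
$$Cn^2h^d\eps^d\rho=Cn^2\rho^{1+d/\gamma+d/s}.$$
Choosing $\rho$ as a small multiple of $r_n^\circ$ proves the lower bounds in Theorem \ref{T2}.

\emph{Step 5: a design which conceals the signs.} Let $s<s^*$ and $\rho=c_0r_n$ with $c_0\le1$. Then $n\eps^d\le n^{-a_0}$ for some $a_0=a_0(d,\gamma,s)>0$. Fix an integer $k_0\ge2$ with $k_0a_0>1$. Let $U$ be uniform on an interval centred at $1$, so short that products of $2^d$ of its points lie in $[1/2,3/2]$. The function $u$ is not in the span of $u^2,\dots,u^{k_0}$ on this interval. Let $\pi$ be its residual after orthogonal projection onto that span, scaled so that $|\pi|\le1$. Define a sign $\sigma$ by $\E[\sigma|U]=\pi(U)$. Then
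\begin{equation}\label{orth}
m_0:=\E[\sigma U]>0,\qquad \E[\sigma U^j]=0\quad(2\le j\le k_0).
\end{equation}
Let the $(U_l,\sigma_l)$ be independent copies of $(U,\sigma)$, independent of the phases. With $x^\dagger=x+(1/2,0,\dots,0)$ and $h<1/4$, put
$$f(x)=2^{-d}\prod_{l:\,x\in Q_l}U_l,\qquad f(x^\dagger)=2^{1-d}-f(x)\qquad(x\in[-h,h]^d),$$
and $f=2^{-d}$ elsewhere on $[-1,1]^d$. This is a probability density satisfying (A4). Its law is the same under both hypotheses, and hence so is the mixture law of $(X_1,\dots,X_n)$.

We condition on the covariates and decompose the sample into connected components, as in Shen et al.\ (2020). Attach the index set $\{l:x\in Q_l\}$ to $x$ and to $x^\dagger$ for $x\in[-h,h]^d$, and the empty set to all other points. Join two observations if their index sets meet. Different components involve independent prior variables. The conditional density of $(Z_1,\dots,Z_n)$ is therefore the product over the components $\mathcal C$ of
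$$p^\pm_{\mathcal C}=\E\Big[\prod_{i\in\mathcal C}f(x_i)p^\pm(z_i|x_i)\Big]\Big/\E\Big[\prod_{i\in\mathcal C}f(x_i)\Big].$$

If $\mathcal C$ is a single point $x$, then $p^\pm_{\mathcal C}=p^*$. This is clear outside $[-h,h]^d$. Inside, $\E[2^df(x)]=1$, and $\E[2^df(x)\sigma_l]=m_0$ whenever $\phi_l(x)\ne0$. By (\ref{phase}), condition (\ref{match}) holds under the prior reweighted by $2^df(x)$.

Next let $2\le|\mathcal C|\le k_0$. Write $\alpha=\sum_l\alpha_l$ and $\beta=\sum_l\beta_l$ according to the index $l$. By (\ref{dens}),
$$p^\pm(z|x)=p^*(z)\Big\{1+\sum_l\Xi_l^\pm(x,z)+O(\rho)\Big\}.$$
Here $\Xi_l^\pm$ equals $B^*\alpha_l'/p_2^*$ for $\delta=2$, equals $A^*\beta_l'/p_1^*$ for $\delta=1$, and vanishes if $\delta=0$ or $y\notin I$. It is bounded, has mean zero over the phases $(\vartheta_{lj})_j$, and vanishes unless $x\in Q_l\cap[-h,h]^d$. It depends on the hypothesis and on $\sigma_l$ only through a factor $\pm\sigma_l$, which is present when $\delta=1$.

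Expand $\prod_{i\in\mathcal C}\{1+\sum_l\Xi_l^\pm(x_i,z_i)\}$, and consider a term which changes with the hypothesis. It contains an odd power of some $\sigma_l$. If only one factor of the term has this index $l$, averaging over the phases gives zero. Otherwise at least two of the $x_i$ lie in $Q_l\cap[-h,h]^d$. Then $\prod_{i\in\mathcal C}f(x_i)$ is a polynomial in $U_l$ of degree at most $k_0$ which is divisible by $U_l^2$. By (\ref{orth}), averaging over $(U_l,\sigma_l)$ gives zero. Thus no such term contributes, and
$$|p^+_{\mathcal C}-p^-_{\mathcal C}|\le C\rho\prod_{i\in\mathcal C}p^*(z_i),\qquad p^\pm_{\mathcal C}\ge2^{-k_0}\prod_{i\in\mathcal C}p^*(z_i).$$
The squared Hellinger distance for this component is at most $C\rho^2$.

Given the prior variables, the covariates are independent with a bounded density. The expected number of edges is therefore at most $Cn^2h^d\eps^d$. A component with more than $k_0$ points contains a tree with $k_0+1$ vertices, and the expected number of such trees is at most $Cnh^d(n\eps^d)^{k_0}=o(1)$. The squared Hellinger distance is subadditive over products. For the two mixtures it is consequently at most
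$$Cn^2h^d\eps^d\rho^2+o(1)=Cc_0^{2+d/\gamma+d/s}+o(1),$$
with $C$ independent of $c_0$. A small $c_0$ gives the lower bound in Theorem \ref{T1}. \hfill$\Box$

\pf{Proof of Theorem \ref{T3}.}
For part 1 use Step 2 of the preceding proof with $\rho=c_0h^s$, $\zeta=\pm\rho/2$ and
$$\alpha(t|x)=\rho\,\psi(t)\cos(t/\rho+\pi x_1/h),\qquad\beta(t|x)=\pm\rho\,\psi(t)\sin(t/\rho+\pi x_1/h),$$
where $x_1$ is the first coordinate of $x$. For small $c_0$ both models lie in $\PP$. Given $\|X\|\le h$, the phase is uniform over a full period, so (\ref{match}) holds. The pooled responses then have the same law in both models, and the maximal risk is at least $ch^s$. Step 1 with $\Omega\equiv1$ gives the further bound $c\min\{1,(nh^d)^{-1/2}\}$, since $nh^d$ responses are pooled on average. The larger of the two bounds is at least $cn^{-s/(2s+d)}$.

For part 2 use Steps 3 and 4 with $\Omega\equiv1$, $h=1$ and a fixed small $\rho$, but leave $\eps$ free. The quantiles differ by a constant. The total variation distance is at most $Cn^2\eps^d$, which can be made arbitrarily small. \hfill$\Box$

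\section{Auxiliary results: technical details}

For a Lipschitz function $\Phi$ of time let $|\Phi|_0$ be its supremum norm, and let $|\Phi|_1$ be $|\Phi|_0$ plus its Lipschitz constant. The first lemma shows that Stieltjes integration preserves smoothness of order $s<2$ in the covariate, although covariate derivatives of distribution functions need not have bounded variation in time.

\begin{lemma}\label{multi}
Let $\mathcal M$ be a multilinear form on a product of $p$ vector spaces of Lipschitz functions, with
\begin{equation}\label{tame}
|\mathcal M(\Phi_1,\dots,\Phi_p)|\le K_0|\Phi_i|_0\prod_{j\ne i}|\Phi_j|_1\qquad\text{for each }i.
\end{equation}
Let $\Phi_i(u)$, $\|u\|\le1/2$, satisfy $|\Phi_i(u)|_1\le C$ and $|\Phi_i(u+v)+\Phi_i(u-v)-2\Phi_i(u)|_0\le C\|v\|^s$, where $0<s<2$. Then $\varphi(u)=\mathcal M(\Phi_1(u),\dots,\Phi_p(u))$ satisfies
$$|\varphi(u)+\varphi(-u)-2\varphi(0)|\le C'K_0\|u\|^s .$$
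In particular, for models in $\PP$ with $s\le\gamma$ and $\|x\|,\|u\|\le1/2$,
\begin{equation}\label{Hk}
|H_k(t|x+u)+H_k(t|x-u)-2H_k(t|x)|\le\begin{cases}C\|u\|^s,&k=0,1,\\ Ct\|u\|^s,&k=2.\end{cases}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} Write $\Phi_i(\pm u)=\Phi_i(0)\pm\Delta_i(u)+\Delta_i^{(2)}(u)$, where $\Delta_i(u)=\{\Phi_i(u)-\Phi_i(-u)\}/2$. All terms are bounded in $|\cdot|_1$. Both $\Delta_i^{(2)}(u)$ and $\Delta_i(2u)-2\Delta_i(u)$ are combinations of second differences, hence $O(\|u\|^s)$ in $|\cdot|_0$.

In the expansion of $\varphi(u)+\varphi(-u)-2\varphi(0)$, the terms containing some $\Delta_i^{(2)}$ are $O(K_0\|u\|^s)$ by (\ref{tame}). Among the others, those with an odd number of factors $\Delta_i$ cancel. Let $\mathcal N(u)$ be a remaining term, with $j\ge2$ such factors. Replacing one factor at a time and using (\ref{tame}), we get $\mathcal N(2u)=2^j\mathcal N(u)+O(K_0\|u\|^s)$ for $\|u\|\le1/4$. Hence
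$$|\mathcal N(u)|\le\tfrac14|\mathcal N(2u)|+CK_0\|u\|^s .$$
Iterate $k$ times, where $2^k\|u\|\in(1/4,1/2]$. This gives
$$|\mathcal N(u)|\le CK_0\Big\{4^{-k}+\|u\|^s\sum_{i<k}2^{(s-2)i}\Big\}\le CK_0\|u\|^s .$$
For (\ref{Hk}) apply the result to the integrals in (\ref{model}). On functions $B$ with $B(0)=0$, the form $\int_0^tB\,dA$ satisfies (\ref{tame}) with $K_0=2t$. \hfill$\Box$

\begin{lemma}\label{pil}
Let $s\le\gamma$. For every model in $\PP$ and every $\|x\|\le1/4$, the error $\omega$ of $\tilde F_x$ at $x$ is bounded by a constant, and $P(\omega>C\eta\log^2n)\le Cn^{-6}$.
\end{lemma}

\noindent\textbf{Proof.} Boundedness holds because both triples lie in $\F$. The expected number of covariates in the local window is of order $n\eta^{d/s}=\eta^{-2}$. By (A4) and Bernstein's inequality for the entries of the design matrix, the following holds with probability $1-O(n^{-6})$: the local linear weights reproduce affine functions, at most $C\eta^{-2}$ of them are nonzero, and each is $O(\eta^2)$.

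We use Whitney's theorem: a continuous function on a cube differs from some affine function by at most $C_d$ times the supremum of its second differences in that cube [see Brudnyi and Kalton (2000)]. With (\ref{Hk}) it shows that the conditional bias of $H_{k,n}(t|x)$ is $O(\eta)$, and $O(\eta t)$ for $k=2$. The conditional variance is $O(\eta^2)$, and $O(\eta^2t^2)$ for $k=2$ by (\ref{basic}). By Bernstein's inequality and a union bound, (\ref{pilot}) is at most $C\eta\log n$ at the true triple, with probability $1-O(n^{-6})$.

Passing to the nearest point of the net changes each $H_k^F$ by $O(1/n)$, and so does passing from a grid point to a neighbouring time. Since $1/n\le\eta^2$, the minimizer satisfies, with $\bar\eta=C\eta\log n$ and for all $t$,
$$|\tilde H_0-H_0|+|\tilde H-H|\le\bar\eta,\qquad|\tilde H_2-H_2|(t)\le\bar\eta\,(t+\eta).$$
From $\log A(t)=-\int_t^1dH_2/H$ we obtain
$$\log\frac{A(t)}{\tilde A(t)}=\int_t^1\frac{d(\tilde H_2-H_2)}{\tilde H}+\int_t^1\frac{H-\tilde H}{\tilde H}\,d\log A .$$
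For $t\ge\eta$ both terms are $O(\bar\eta\log n)$ by (\ref{basic}), after an integration by parts in the first. The Lipschitz property extends the bound to $t<\eta$. It carries over to $B=H/A$ and $g=A-H$, and by a further integration by parts to $\Lambda=\int dH_0/g$ on $[0,t_1]$. \hfill$\Box$

\begin{lemma}\label{var}
Suppose that every $\Psi_x$ has second moment at most $\Sigma^2$ under every product $P_{x_1}\otimes\dots\otimes P_{x_p}$. If all $\eps_j$ equal $\eps$, except possibly one which is zero, then
$$\mathrm{Var}\,\U[\Psi;\eps_1,\dots,\eps_p]\le\frac{C\Sigma^2}{nh^d}\sum_{j=0}^{p-1}(n\eps^d)^{-j}.$$
\end{lemma}

\noindent\textbf{Proof.} Take the conditional expectation of (\ref{U}) given the observations in a set $\mathcal S$ of $j\ge1$ positions. By Minkowski's inequality, its $L^2$-norm given their covariates is at most $C\Sigma\, k_{\mathcal S}$, where
$$k_{\mathcal S}=\int|K_h(x)|\prod_{i\in\mathcal S}D_{\eps_i}(x_i-x)\,dx .$$
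This function has bounded integral and is at most $Ch^{-d}\eps^{-d(j-1)}$. The conditional expectation therefore has second moment at most $C\Sigma^2h^{-d}\eps^{-d(j-1)}$. By the Cauchy--Schwarz inequality the same bound holds for the covariance of two summands with exactly $j$ common indices. Such pairs form a fraction $O(n^{-j})$ of all pairs, and summands without common indices are independent. \hfill$\Box$

\end{document}
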